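\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Scaling constants of copositive and nonnegative cones in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Barvinok--Veomett--Lasserre construction approximates a cone of nonnegative functions from outside by a spectrahedron, given a measure and a space of test functions. We determine the scaling constants of these approximations for forms of degree $2d$ in $n$ variables, with the uniform measure and test polynomials of degree at most $2k$, for all $k\geq d$ and up to factors depending only on $d$. The scaling constant exceeds one by $n^{d+3/2}k^{-1/2}(n+k)^{-3/2}$ on the nonnegative part of the unit sphere, and by $n^{d+1}k^{-1}(n+k)^{-1}$ on the whole sphere. In particular, a factor of two for the cone of copositive matrices is first reached at a level of order $n^{5/4}$. We also prove lower bounds for arbitrary spaces of continuous test functions. For $k\geq\max(n,d)$, polynomials are optimal on the sphere among spaces of the same dimension, up to a factor depending on $d$. For copositive matrices and large enough $k/n$, their error is larger than the optimal one by a factor of order $\sqrt n$.
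\end{abstract}

\maketitle

\section{Introduction}

Many hard optimization problems are linear programs over the cone of copositive matrices or over a cone of nonnegative forms. A common way to attack them is to enlarge the cone to a spectrahedron. The usefulness of such a relaxation depends on how its error varies with its size and with the number of variables, and both dependences matter when the number of variables is large.

Barvinok and Veomett~\cite{BV} and Lasserre~\cite{L1} introduced a general relaxation of this kind, which we call the BVL approximation. Romero and Velasco~\cite{RV} measured its quality by a scaling constant and proposed three basic examples: traveling salesman cones, cones of nonnegative forms and copositive cones. They obtained upper bounds for the first two by means of a transitive group of symmetries. The third example has no such group, and they give no bound for it.

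This article makes three contributions. First, we find the order of the scaling constants of copositive cones, simultaneously in the level and in the number of variables. Second, we do the same for nonnegative forms, which shows how far the bounds of~\cite{RV} for these cones can be improved. Third, we use the freedom, emphasized in~\cite{RV}, of choosing arbitrary test functions, and decide whether polynomials of high degree are the best choice. For nonnegative forms they are, and for copositive matrices they are not.

We now fix notation and state the results. Let $n\geq2$ and $d\geq1$. Let $X$ be either the unit sphere $S\subseteq\RR^n$ or the spherical orthant $S_+:=S\cap\RR^n_{\geq0}$, and let $\mu$ be the normalized surface measure on $X$. Let $C^*$ be the cone of forms of degree $2d$ which are nonnegative on $X$, and let $g(x):=|x|^{2d}$.

\begin{definition}
For a vector space $\FF$ of continuous functions on $X$, let $C^*(\FF)\supseteq C^*$ be the cone of forms $f$ of degree $2d$ such that
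\[\int_X fp^2\,d\mu\geq0\quad\text{for all }p\in\FF .\]
It is defined by a linear matrix inequality of size $\dim\FF$. Its base $B^\vee(\FF)$ consists of those $f\in C^*(\FF)$ with $\int f\,d\mu=1$. The scaling constant $\alpha(\FF)\in[1,\infty]$ is the smallest factor by which $B^\vee(\FF)$ must be shrunk towards $g$ to fit inside $C^*$. Equivalently \cite[Theorem 1.4]{RV},
\begin{equation}\label{Eq:alpha}
\alpha(\FF)-1=\sup\{-f(v): f\in B^\vee(\FF),\ v\in X\}.
\end{equation}
We write $\alpha_S$ when $X=S$ and $\alpha_+$ when $X=S_+$.
\end{definition}

\begin{example}
If $X=S$ then $C^*$ is the cone of nonnegative forms. If $X=S_+$ then $C^*$ is the cone of copositive forms, and for $d=1$ it is the cone of copositive matrices. The first and the last of these are items (2) and (3) of \cite[Example 1.1]{RV}, with the same measures.
\end{example}

Let $\FF_k$ be the space of polynomials of degree at most $2k$, restricted to $X$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Our main result, proven in Section~\ref{Sec:Cop}, is the following.

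\begin{theorem}\label{Thm:Cop}
For all $n\geq2$ and $k\geq d\geq1$,
\[\alpha_+(\FF_k)-1\asymp\frac{n^{d+3/2}}{k^{1/2}(n+k)^{3/2}}.\]
\end{theorem}

For copositive matrices the right side has order $n/\sqrt k$ when $k\leq n$ and $n^{5/2}/k^2$ when $k\geq n$. The lower bound is witnessed by the form
\begin{equation}\label{Eq:witness}
x_1^{2d-1}(x_2+\dots+x_n-\gamma x_1),
\end{equation}
which is negative at $e_1$ but belongs to $C^*(\FF_k)$ for $\gamma$ as large as a constant times $n^{5/2}k^{-1/2}(n+k)^{-3/2}$. In Section~\ref{Sec:P} we treat the sphere.

\begin{theorem}\label{Thm:Sphere}
The following statements hold for $n\geq2$ and $d\geq1$:
\begin{enumerate}
\item For every $k\geq1$, with $K:=2k+d-1$,
\[\alpha_S(\FF_k)\geq1+\frac{n(n-1)}{4K(K+n-2)+2(n-1)}\binom{n+d}{d-1}.\]
\item For every $k\geq d$,
\[\alpha_S(\FF_k)-1\asymp\frac{n^{d+1}}{k(n+k)}.\]
\end{enumerate}
\end{theorem}

In particular $\alpha_S(\FF_d)\asymp n^d$, while the upper bound of \cite[Corollary 1.9]{RV} grows like $n^{2d}$. Solving for $k$ in the two theorems gives the level needed for a prescribed accuracy.

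\begin{cor}\label{Cor:level}
Let $0<\varepsilon\leq1$. The least $k\geq d$ with $\alpha(\FF_k)\leq1+\varepsilon$ is $\asymp n^{d/2+3/4}\varepsilon^{-1/2}$ on $S_+$ and $\asymp n^{d/2+1/2}\varepsilon^{-1/2}$ on $S$.
\end{cor}

\begin{remark}
The spaces used in \cite{RV} on the sphere consist of the forms of degree exactly $2k$. They define the same cones as $\FF_k$. Indeed, the even and odd parts of $p$ contribute separately to $\int_S fp^2d\mu$, and for odd $p$ we have $p^2=\sum_i(x_ip)^2$ on $S$. On $S_+$, the lower bound of Theorem~\ref{Thm:Cop} passes to every subspace of $\FF_k$, including the forms of degree $2k$. We prove the upper bound only for $\FF_k$ itself.
\end{remark}

Finally, in Section~\ref{Sec:Spaces} we compare $\FF_k$ with all other spaces of the same dimension.

\begin{theorem}\label{Thm:Spaces}
Let $\FF$ denote a space of continuous functions on $X$ of dimension at most $N$, where $N\geq1$.
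\begin{enumerate}
\item On the sphere, every $\FF$ satisfies
\[\alpha_S(\FF)-1\gtrsim n^{d-1}N^{-2/(n-1)}.\]
For $k\geq\max(n,d)$ and $N=\dim\FF_k$, the space $\FF_k$ attains this order.
\item For copositive matrices ($d=1$), every $\FF$ satisfies
\[\alpha_+(\FF)-1\gtrsim N^{-2/(n-1)}.\]
There is an absolute constant $A$ such that some $\FF$ attains this order whenever $N\geq A^{n-1}$. In contrast, for $k\geq n$ and $N=\dim\FF_k$,
\[\alpha_+(\FF_k)-1\asymp\sqrt n\;N^{-2/(n-1)}.\]
\end{enumerate}
\end{theorem}

Thus, to approximate the $n\times n$ copositive cone within a factor of two, the spaces $\FF_k$ need matrices of size $n^{(1/4+o(1))n}$, while another space achieves this with matrices of size $2^{O(n)}$.

The closest earlier work on copositive cones is that of Lasserre~\cite{L2}. He proves convergence, without a rate, for the analogous hierarchy built from the exponential measure on $\RR^n_{\geq0}$; that measure is not treated here. For a fixed number of variables much is known about the error made in minimizing a given polynomial with sum of squares densities (see~\cite{LS} for a survey). De Klerk and Laurent~\cite{dKL} show that on the sphere it is $O(k^{-2})$ and that this is sharp for linear functions. Slot and Laurent~\cite{SL} obtain $O(k^{-2}\log^2k)$ on convex bodies and $O(k^{-2})$ on several special ones. So the exponent of $k$ for fixed $n$ and $k\to\infty$ is the expected one. What is new in our results is the dependence on $n$, together with the range $k\leq n$.

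For inner approximations on the sphere, Fang and Fawzi~\cite{FF} prove an error of order $(n/k)^2(f_{\max}-f_{\min})$ for $k\gtrsim n$, and Cristancho and Velasco~\cite{CV} give polyhedral analogues. Scaling constants compare the error with $\int f\,d\mu-f_{\min}$ instead, and this can be smaller than $f_{\max}-f_{\min}$ by a factor of order $n^d$ (see~\cite{Bl}). Converting a bound of the form $(n/k)^2(f_{\max}-f_{\min})$ in this way leads to $n^{d+2}/k^2$, which is a factor $n$ larger than the order in Theorem~\ref{Thm:Sphere} for $k\geq n$. Sources of the individual techniques are indicated where they are used.

\section{Estimates for BVL hierarchies}

In this section we collect the tools used in the proofs. We write $D:=2d$ and $\one:=(1,\dots,1)$, and we denote by $\|\cdot\|_q$ the $L^q$ norm of a random variable. We will use Chebyshev's growth inequality: if $\deg Q\leq m$, then
\begin{equation}\label{Eq:Cheb}
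|Q(Ls)|\leq(4s)^m\max_{[0,L]}|Q|\qquad(L>0,\ s\geq1).
\end{equation}

\subsection{Scaling constants}

\begin{lemma}\label{Lem:test}
Suppose $f\in C^*(\FF)$ is nonnegative at some point of $X$ and $f(v)\leq-\gamma<0$ at some $v\in X$. If $\int f\,d\mu\leq I$ with $I>0$, then $\alpha(\FF)-1\geq\gamma/I$.
\end{lemma}

\begin{proof}
If $\int f\,d\mu>0$, normalize $f$ and apply \eqref{Eq:alpha}. Otherwise $h:=f-(\int f\,d\mu)g$ is a nonzero element of $C^*(\FF)$ with mean zero. Then $g+sh\in B^\vee(\FF)$ for all $s>0$, so $\alpha(\FF)=\infty$.
\end{proof}

Let $G$ be a standard normal vector in $\RR^n$ if $X=S$, and the vector of its absolute values if $X=S_+$. In both cases $G$ has independent coordinates, and $G/|G|$ has law $\mu$ and is independent of $|G|$. Also $\EE|G|^D\asymp n^d$.

\begin{lemma}\label{Lem:Gauss}
Let $f\in C^*(\FF_k)$ with $\int f\,d\mu>0$. The following statements hold:
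\begin{enumerate}
\item $\EE[f(G)p(G)^2]\geq0$ for every polynomial $p$ of degree at most $2k$.
\item If $k\geq d$, then $\|f(G)\|_2\lesssim\EE f(G)$ and $\int f^2d\mu\lesssim(\int f\,d\mu)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Condition on $|G|=r$ and note that $u\mapsto p(ru)$ lies in $\FF_k$.

(2) Scale $f$ so that $\EE f(G)=1$ and let $t:=\EE f(G)^2$. Taking $p=t-f$ in (1) gives $t^2\leq\EE f(G)^3$. By the inequality of Bourgain~\cite{Bo} and Carbery--Wright~\cite{CW}, the $L^3$ norm of a polynomial of degree $D$ with respect to a log-concave probability measure is at most its $L^2$ norm times a constant depending only on $D$. Hence $t^2\lesssim t^{3/2}$, so $t\lesssim1$. The last assertion follows in polar coordinates, because $\EE|G|^{2D}\geq(\EE|G|^D)^2$.
\end{proof}

\subsection{Polynomials on the spherical orthant}

In this subsection $X=S_+$ and all constants are absolute. If $Q$ has degree at most $2K$ and is nonnegative on $[0,1]$, then for every integer $m\geq1$
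\begin{equation}\label{Eq:Radau}
Q(0)\leq\binom{m+K}{m}^2\,m\int_0^1Q(r)r^{m-1}dr .
\end{equation}
This is classical. By the Markov--Luk\'acs theorem $Q=a^2+r(1-r)b^2$ with $\deg a\leq K$. Expand $a$ in Jacobi polynomials~\cite{Sz} and apply Cauchy--Schwarz. The resulting constant is $\sum_{j\leq K}\frac{2j+m}{m}\binom{j+m-1}{j}^2$, which telescopes to $\binom{m+K}{m}^2$.

The next lemma is a Nikolskii inequality, proved by the usual device of restricting to rays.

\begin{lemma}\label{Lem:Nik}
If a polynomial $P$ of degree at most $2K$ is nonnegative on $S_+$, then
\[\max_{S_+}P\leq\left(\frac{8\pi e^2(n+K)^2}{n^2}\right)^{n-1}\int P\,d\mu.\]
\end{lemma}

\begin{proof}
Let $m:=n-1$ and use geodesic polar coordinates centered at a point $x\in S_+$. The set $S_+$ is spherically convex and has diameter $\pi/2$. So each geodesic ray from $x$ meets it in an arc $0\leq\theta\leq2\tau$ with $\tau\leq\pi/4$. Along this arc the measure has density proportional to $\sin^{m-1}\theta$, and $P$ is a nonnegative trigonometric polynomial $T(\theta)$ of degree at most $2K$.

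Assume $\tau>0$. The function $T(\tau+\psi)+T(\tau-\psi)$ is even in $\psi$, so it is a polynomial $Q$ of degree at most $2K$ in
\[r:=\frac{\cos\psi-\cos\tau}{1-\cos\tau}.\]
This polynomial is nonnegative on $[0,1]$ and $Q(0)\geq T(0)$. For $0\leq\psi\leq\tau$ we have $|dr/d\psi|\leq\cot(\tau/2)\leq2/\tau$. It follows that $r\leq2(\tau-\psi)/\tau$, and so $\sin(\tau+\psi)\geq\sin(\tau-\psi)\geq\tau r/\pi$. By \eqref{Eq:Radau},
\[\int_0^{2\tau}T(\theta)\sin^{m-1}\theta\,d\theta\geq\frac{\tau^m}{2\pi^{m-1}}\int_0^1Q(r)r^{m-1}dr\geq\frac{\tau^m\,T(0)}{2\pi^{m-1}m}\binom{m+K}{m}^{-2}.\]
On the other hand $\int_0^{2\tau}\sin^{m-1}\theta\,d\theta\leq(2\tau)^m/m$. Integrating over the directions of the rays gives $P(x)\leq(2\pi)^m\binom{m+K}{m}^2\int P\,d\mu$. Finally, $\binom{m+K}{m}\leq(2e(n+K)/n)^m$.
\end{proof}

\begin{lemma}\label{Lem:two}
Let $\ell(x):=x_2+\dots+x_n$ and $K\geq1$. If $P$ has degree at most $2K$ and is nonnegative on $S_+$, then the following inequalities hold:
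\begin{enumerate}
\item $\displaystyle\int\ell P\,d\mu\gtrsim\frac{n^{5/2}}{(n+K)^2}\int P\,d\mu$.
\item $\displaystyle\int x_1P\,d\mu\lesssim\sqrt{\frac{K}{n+K}}\int P\,d\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The union of the segments from the origin to the points of $\{\ell\leq\rho\}\cap S_+$ lies in the product of $[0,1]$ with a simplex of volume $\rho^{n-1}/(n-1)!$. The nonnegative part of the unit ball contains a cube of volume $n^{-n/2}$. Therefore
\[\mu\{\ell\leq\rho\}\leq\frac{n^{n/2}\rho^{n-1}}{(n-1)!}\leq\left(\frac{4e\rho}{\sqrt n}\right)^{n-1}.\]
Take $\rho:=n^{5/2}/(64\pi e^3(n+K)^2)$. By Lemma~\ref{Lem:Nik}, the set $\{\ell\leq\rho\}$ carries at most half of $\int P\,d\mu$. Hence $\int\ell P\,d\mu\geq\frac\rho2\int P\,d\mu$.

(2) Since $x_1\leq1$, we may assume $K\leq n/4$. Let $L:=\sqrt{K/n}\leq1/2$. Parametrize $S_+$ by
\[x=\left(\frac{2t}{1+t^2},\ \frac{1-t^2}{1+t^2}\,\omega\right),\]
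where $t\in[0,1]$ and $\omega$ is a nonnegative unit vector in $\RR^{n-1}$. For fixed $\omega$, the measure $P\,d\mu$ is proportional to $Q(t)w(t)\,dt$. Here $Q$ is a polynomial of degree at most $4K$ which is nonnegative on $[0,1]$, and
\[w(t):=(1-t^2)^{n-2}(1+t^2)^{-(n-1+2K)}.\]
We have $w(t)\geq e^{-4nt^2}\geq e^{-4K}$ on $[0,L]$ and $w(t)\leq e^{-nt^2/2}$ on $[0,1]$.

Apply \eqref{Eq:Radau}, with $m=1$ and $2K$ in place of $K$, to the two subintervals of $[0,L]$ on either side of a maximum point of $Q$. This gives
\[\max_{[0,L]}Q\leq\frac{(2K+1)^2}{L}\int_0^LQ\,dt\leq\frac{(9e^4)^K}{L}\int_0^1Qw\,dt.\]
By \eqref{Eq:Cheb}, for $A\geq1$,
\[\int_{AL\leq t\leq1}tQw\,dt\leq L\int_0^1Qw\,dt\cdot\int_A^\infty s\left(9e^4(4s)^4e^{-s^2/2}\right)^Kds .\]
The last integral is at most one for a large absolute constant $A$. Thus $\int_0^1tQw\,dt\leq(A+1)L\int_0^1Qw\,dt$. Now use $x_1\leq2t$ and integrate over $\omega$.
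\end{proof}

\subsection{Densities on the half-line}

Let $\kappa:=\sqrt{2/\pi}$ be the mean of the half-normal law, and let $q_0=1,q_1,q_2,\dots$ be its monic orthogonal polynomials. We need two ways of moving the mean of this law. The first is exponential tilting.

\begin{lemma}\label{Lem:tilt}
For each $t\geq0$ there is an $h$ with $0\leq h\lesssim t$ such that a random variable $Y$ with density proportional to $e^{hy-y^2/2}$ on $[0,\infty)$ satisfies $\EE q_1(Y)=t$ and
\[|\EE q_j(Y)-t^j|\lesssim t(1+t)^{j-2}\qquad(2\leq j\leq D).\]
\end{lemma}

\begin{proof}
As $h\to\infty$, the moments of $Y-h$ tend to those of a standard normal variable. So for $h\geq0$ the central moments of $Y$ of order at most $D$ are bounded, and the variance is bounded away from zero. The variance is the derivative of $\EE Y$ with respect to $h$. Hence the equation $\EE Y=\kappa+t$ has a smooth solution $h(t)$ with $0\leq h(t)\lesssim t$.

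The function $t\mapsto\EE q_j(Y)$ is smooth and vanishes at $t=0$, which proves the estimate for $t\leq1$. For $t\geq1$, the bound on the central moments gives $\EE q_j(Y)=t^j+O(t^{j-1})$.
\end{proof}

The second is a Jackson kernel, multiplied by a Taylor polynomial which cancels the Gaussian weight. Concentrated polynomial densities are the standard tool for measure-based bounds \cite{SL}. Here we also need to prescribe the mean exactly.

\begin{lemma}\label{Lem:needle}
There are constants $M_0$ and $A_1$, depending only on $d$, with the following property. For every integer $M\geq M_0$ and every $a\in[A_1M^{-3/2},\frac12\sqrt M]$ there is a nonzero polynomial $p$ of degree at most $(D+2)M$ such that a random variable $Y$ with density proportional to $p(t)^2e^{-t^2/2}$ on $[0,\infty)$ satisfies
\[\EE Y=a\qquad\text{and}\qquad\EE|Y-a|^j\lesssim M^{-j/2}\quad(1\leq j\leq D).\]
\end{lemma}

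\begin{proof}
Let $L:=A\sqrt M$, where $A\geq4$ will be chosen depending only on $d$. Parametrize $[0,L]$ by $t=L\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Fix an angle $\psi\in[0,\pi]$ whose corresponding point $t_\psi$ is at most $\sqrt M$, so that $\psi\leq\pi/3$. Define
\[F(\theta):=\left(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\right)^{2D},\quad J:=F(\theta-\psi)+F(\theta+\psi),\quad E(t):=\sum_{i=0}^M\frac{(t^2/4)^i}{i!}.\]
Since $J$ is even in $\theta$, it is a polynomial in $t$ of degree at most $DM$. We take $p:=JE$, so the density is proportional to $J^2W$ with $W:=E^2e^{-t^2/2}$.

The number $\sqrt{W(t)}$ is the probability that a Poisson variable of mean $t^2/4$ is at most $M$. Hence $W\leq1$, and by Markov's inequality $W\geq1/4$ on $[0,\sqrt{2M}]$. Moreover $E(t)\leq2^Me^{t^2/8}$, so $W\leq4^Me^{-t^2/4}$.

We first fix $A$. We have $0\leq J\leq2$ on $[0,L]$, so \eqref{Eq:Cheb} gives
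\begin{equation}\label{Eq:tail}
\int_L^\infty t^DJ^2W\,dt\leq4L^{D+1}\int_1^\infty\left(4^{2D+1}s^{3D}e^{-A^2s^2/4}\right)^Mds\lesssim e^{-M},
\end{equation}
provided $A$ is so large that the expression in parentheses is at most $e^{-2s}$ for $s\geq1$.

Now put $u:=M|\theta-\psi|$ and $\rho:=L(\psi+1/M)/M$, so that $M^{-3/2}\leq\rho\lesssim M^{-1/2}$. The distance from $\theta+\psi$ to $2\pi\mathbb Z$ is at least $|\theta-\psi|$. So for $\theta\in[0,\pi]$ we have
\[J\lesssim(1+u)^{-2D},\qquad\frac{dt}{d\theta}\leq L\theta\leq M\rho(1+u),\qquad|t-t_\psi|\leq\rho(1+u)^2.\]
Together with \eqref{Eq:tail} this yields, for $0\leq j\leq D$,
\[\int_0^\infty|t-t_\psi|^jJ^2W\,dt\lesssim\rho^{j+1}\int_0^\infty(1+u)^{2j+1-4D}du+e^{-M}\lesssim\rho^{j+1}.\]
The angles $\theta\in[\psi,\psi+1/M]$ correspond to an interval of length $\gtrsim\rho$. This interval lies in $[0,\sqrt{2M}]$ if $M_0$ is large, and $J\gtrsim1$ on it. Thus $\int_0^\infty J^2W\,dt\gtrsim\rho$, and we conclude that $\EE|Y-t_\psi|^j\lesssim\rho^j$ for $j\leq D$.

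In particular the central moments of $Y$ satisfy the claimed bound. The mean of $Y$ depends continuously on $\psi$. At $\psi=0$ it is $\lesssim\rho=AM^{-3/2}$. At $t_\psi=\sqrt M$ it is at least $\frac12\sqrt M$ if $M_0$ is large. The intermediate value theorem finishes the proof.
\end{proof}

\section{Applications}

We now prove the theorems stated in the introduction.

\subsection{Copositive cones}\label{Sec:Cop}

In this subsection $X=S_+$. We begin with the lower bound.

\begin{proof}[Proof of the lower bound in Theorem~\ref{Thm:Cop}]
For $p\in\FF_k$, the polynomial $P:=x_1^{2d-1}p^2$ is nonnegative on $S_+$ and has degree at most $6k$. By Lemma~\ref{Lem:two} with $K=3k$, there is an absolute constant $c>0$ such that
\[\int\ell P\,d\mu\geq\gamma\int x_1P\,d\mu,\qquad\text{where }\gamma:=\frac{c\,n^{5/2}}{k^{1/2}(n+k)^{3/2}}.\]
This says that the form $f$ in \eqref{Eq:witness} belongs to $C^*(\FF_k)$. We have $f(e_1)=-\gamma$, $f(e_2)=0$ and
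\[\int f\,d\mu\leq\frac{(n-1)\,\EE G_1^{2d-1}\,\EE G_2}{\EE|G|^{2d}}\lesssim n^{1-d}.\]
Lemma~\ref{Lem:test} gives $\alpha_+(\FF_k)-1\gtrsim n^{d-1}\gamma$, as claimed.
\end{proof}

For the upper bound we must treat every point of $S_+$, as there is no symmetry to reduce to a single one. The following lemma takes the place of symmetry. It shows that the derivative of $f$ along $\one$ obeys the same bound as $f$, although $|\one|=\sqrt n$.

Let $\|P\|$ denote the Euclidean norm of the vector of monomial coefficients of a form $P$. Note that $|P(x)|\leq\|P\|\,|x|^{\deg P}$. Let $\partial:=\sum_i\partial/\partial x_i$, and for a multi-index $a$ let $q_a(x):=\prod_iq_{a_i}(x_i)$.

\begin{lemma}\label{Lem:coef}
Let $k\geq d$ and let $f\in C^*(\FF_k)$ satisfy $\EE f(G)=1$. Write
\[f=\sum_{|a|=D}f_ax^a=\sum_{|a|\leq D}\hat f_aq_a.\]
Then $\hat f_a=f_a$ for $|a|=D$, and
\[\sum_a\hat f_a^2\lesssim1,\qquad\|f\|\lesssim1,\qquad\|\partial f\|\lesssim1.\]
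\end{lemma}

\begin{proof}
The variables $q_a(G)$ are orthogonal. Also $\EE q_a(G)^2\asymp1$ for $|a|\leq D$, because at most $D$ factors differ from one. So the first bound follows from Lemma~\ref{Lem:Gauss}. The $q_j$ are monic, so $\hat f_a=f_a$ for $|a|=D$, which gives the second bound.

Let $\beta_j$ be the coefficient of $q_{j-1}$ in the expansion of $t^j$, so that $\beta_1=\kappa$. For $|b|=D-1$ we have
\[\hat f_b=\sum_i\beta_{b_i+1}f_{b+e_i},\qquad\kappa\,(\partial f)_b=\sum_i\kappa(b_i+1)f_{b+e_i}.\]
The terms with $b_i=0$ agree, so the difference of these two sums has fewer than $D$ nonzero terms. Each $f_a$ occurs for at most $D$ values of $b$. Therefore $\sum_b(\hat f_b-\kappa(\partial f)_b)^2\lesssim\|f\|^2$, and the third bound follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Thm:Cop}]
Let $f$ be as in Lemma~\ref{Lem:coef} and let $v\in S_+$. Since $\int f\,d\mu\asymp n^{-d}$, by \eqref{Eq:alpha} it suffices to prove the following two inequalities, for some constant $A_2$ depending only on $d$:
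\begin{align}
-f(v)&\lesssim k^{-1/2}&&\text{for all }k\geq d,\label{Eq:low}\\
-f(v)&\lesssim n^{3/2}k^{-2}&&\text{for }k\geq A_2n.\label{Eq:high}
\end{align}

\emph{Proof of \eqref{Eq:low}.} Let $R:=c\sqrt k$, where $c>0$ is a small constant. If $R<1$ the claim follows from $|f(v)|\leq\|f\|\lesssim1$, so assume $R\geq1$. Apply Lemma~\ref{Lem:tilt} with $t=Rv_i$ to obtain numbers $h_i$ and independent variables $Y_i$. For $1\leq j\leq D$ we have
\[|\EE q_j(Y_i)|\lesssim v_iR^j,\qquad|\EE q_j(Y_i)-(Rv_i)^j|\lesssim v_iR^{j-1}.\]
Let $w_a:=\prod_{i:a_i>0}v_i$. By independence, for $|a|\leq D$,
\[|\EE q_a(Y)|\lesssim w_aR^{|a|},\qquad|\EE q_a(Y)-R^{|a|}v^a|\lesssim w_aR^{|a|-1}.\]
Since $|v|=1$ we have $\sum_{|a|\leq D}w_a^2\lesssim1$. Lemma~\ref{Lem:coef} and Cauchy--Schwarz now give
\begin{equation}\label{Eq:EfY}
|\EE f(Y)-R^Df(v)|\lesssim R^{D-1}.
\end{equation}

It remains to bound $\EE f(Y)$ from below. Let $Z:=\langle h,G-\kappa\one\rangle$ and $P:=e^{Z/2}$. Then $\EE f(Y)=\EE[f(G)P^2]/\EE P^2$, and $\EE P^2\geq1$ by Jensen's inequality. The variable $Z$ is a centered $|h|$-Lipschitz function of a standard normal vector. By Gaussian concentration~\cite{Le},
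\[\EE e^{sZ}\leq e^{s^2|h|^2/2},\qquad\|Z\|_q\lesssim|h|\sqrt q\quad(q\geq1).\]
Here $|h|\lesssim c\sqrt k$. So if $c$ is small enough, then $\|P\|_4\leq e^k$ and $\|(Z/2)^j/j!\|_4\leq e^{-j}$ for every $j>2k$. The polynomial $p:=\sum_{j\leq2k}(Z/2)^j/j!$ in $G$ thus satisfies $\|P-p\|_4\leq e^{-2k}$. By H\"older's inequality and Lemma~\ref{Lem:Gauss},
\[\EE[f(G)P^2]\geq\EE[f(G)p^2]-\|f(G)\|_2\|P-p\|_4\|P+p\|_4,\]
where the first term on the right is nonnegative and the second is $\lesssim1$. Hence $-\EE f(Y)\lesssim1$. Combining this with \eqref{Eq:EfY} gives $-f(v)\lesssim1/R$.

\emph{Proof of \eqref{Eq:high}.} Define
\[m:=\left\lfloor\frac{k}{9(D+2)n}\right\rfloor,\qquad R:=\sqrt{mn},\qquad\beta:=A_1m^{-3/2},\qquad y:=Rv+\beta\one.\]
Choose $A_2$ so large that $m\geq M_0$ and $\beta\leq1$. Then $|y|\leq2R$. Apply Lemma~\ref{Lem:needle} with $a=y_i$ and $M=M_i:=m+\lceil4y_i^2\rceil$ to obtain polynomials $p_i$ and independent variables $Y_i$. We have
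\[\sum_iM_i\leq n(m+1)+8(R^2+n)\leq18mn,\]
so $\prod_ip_i(x_i)$ has degree at most $2k$. By Lemma~\ref{Lem:Gauss}, $\EE f(Y)\geq0$.

Write $f(x)=\langle T,x^{\otimes D}\rangle$, where $T$ is a symmetric tensor. Its Euclidean norm is at most $\|f\|\lesssim1$. The vector $U:=Y-y$ has independent centered coordinates, so
\[\EE f(Y)-f(y)=\sum_{j=2}^D\binom Dj\left\langle T,\ y^{\otimes(D-j)}\otimes\EE U^{\otimes j}\right\rangle.\]
An entry of $\EE U^{\otimes j}$ vanishes unless each of its indices is repeated. There are $\lesssim n^{j/2}$ such entries, each of absolute value $\lesssim m^{-j/2}$. Hence the $j$-th term has absolute value
\[\lesssim R^{D-j}n^{j/4}m^{-j/2}=R^D(n^{-1/4}m^{-1})^j\leq R^Dn^{-1/2}m^{-2}.\]
Moreover, by Lemma~\ref{Lem:coef},
\[|f(y)-f(Rv)|\leq\beta\,\|\partial f\|\,(2R)^{D-1}\lesssim R^Dn^{-1/2}m^{-2}.\]
We conclude that $-f(v)\lesssim n^{-1/2}m^{-2}\asymp n^{3/2}k^{-2}$.
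\end{proof}

\subsection{Nonnegative polynomials}\label{Sec:P}

In this subsection $X=S$. The first step of the proof is a variant of the uncertainty principle on the sphere~\cite{NW}. The use of the Jacobi matrix in the last step follows \cite{dKL,FF}.

\begin{proof}[Proof of Theorem~\ref{Thm:Sphere}]
(1) Let $h$ be a polynomial of degree at most $K$ with $\int h^2d\mu=1$, and let $\xi:=\int x_1^2h^2d\mu$. Denote by $\nabla$ and $\Delta$ the spherical gradient and Laplacian. Expanding $h$ in spherical harmonics gives $\int|\nabla h|^2d\mu\leq\Lambda:=K(K+n-2)$. We have $\Delta x_1^2=2-2nx_1^2$ and $|\nabla x_1^2|^2=4x_1^2(1-x_1^2)$. By integration by parts, Cauchy--Schwarz and Jensen's inequality,
\[|n\xi-1|=\left|\int h\,\langle\nabla h,\nabla x_1^2\rangle\,d\mu\right|\leq2\sqrt{\Lambda\xi(1-\xi)}.\]
In terms of $z:=1/\xi-1$ this reads $(n-1-z)^2\leq4\Lambda z$, and so
\[z\geq z_0:=\frac{(n-1)^2}{4\Lambda+2(n-1)}.\]
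Equivalently, $\int(1-(1+z_0)x_1^2)h^2d\mu\geq0$. Taking $h$ proportional to $qp$ with $p\in\FF_k$ shows that
\[f:=\left(|x|^2-(1+z_0)x_1^2\right)q^2\in C^*(\FF_k)\]
for every form $q$ of degree $d-1$.

To choose $q$, consider the forms of degree $d-1$ on the sphere $S^{n+1}\subseteq\RR^{n+2}$. They make up a space of dimension $\binom{n+d}{d-1}$. Let $q$ be its reproducing kernel at $e_1$, scaled so that $q(e_1)=1$. The mean of $q^2$ on $S^{n+1}$ is $\binom{n+d}{d-1}^{-1}$. Moreover $q$ is a polynomial in $x_1$ with the parity of $d-1$, so it also defines a form of degree $d-1$ on $S$. The law of $x_1$ under $\frac n{n-1}(1-x_1^2)\,d\mu$ is its law on $S^{n+1}$. Therefore
\[\int f\,d\mu\leq\int(1-x_1^2)q^2d\mu=\frac{n-1}{n}\binom{n+d}{d-1}^{-1}.\]
Since $f(e_1)=-z_0$ and $f(e_2)\geq0$, the claim follows from Lemma~\ref{Lem:test}.

(2) The lower bound follows from (1). For the upper bound, rotation invariance and averaging over the stabilizer of $e_1$ \cite[Theorem 1.4(2)]{RV} reduce the problem to bounding $-f(e_1)$ for $f\in B^\vee(\FF_k)$ of the form $f=\sum_{j=0}^da_jx_1^{2j}$ on $S$. By Lemma~\ref{Lem:Gauss}, $\int f^2d\mu\lesssim1$. The density of $\sqrt n\,x_1$ is bounded below on $[-1,1]$ by an absolute constant, so $|a_j|\lesssim n^j$.

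Let $p\in\FF_k$ satisfy $\int p^2d\mu=1$. Put $m_j:=\int x_1^{2j}p^2d\mu$ and $\xi:=m_1$, and assume $\xi\geq1/(2n)$. Moment sequences are log-convex, so $1\leq m_j/m_d\leq\xi^{j-d}$ for $j\leq d$. Using $\sum_ja_jm_j\geq0$ to eliminate $a_d$, we obtain
\begin{equation}\label{Eq:xi}
-f(e_1)\leq\sum_{j<d}a_j\left(\frac{m_j}{m_d}-1\right)\lesssim\sum_{j<d}n^j(\xi^{j-d}-1)\lesssim n^{d-1}\left(\frac1\xi-1\right).
\end{equation}

If $k\leq n$, take $p$ proportional to $x_1^{2k}$. Then $\xi=(4k+1)/(4k+n)\geq1/n$ and $1/\xi-1\leq n/k$.

If $k\geq n$, let $P_j$ be the orthonormal Gegenbauer polynomials for the law of $x_1$. They satisfy $x_1P_j=b_{j+1}P_{j+1}+b_jP_{j-1}$ with $b_j>0$ and, for $j>k$,
\[4b_j^2=1-\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)}\geq1-\frac{n^2}{4k^2}.\]
Take $p$ proportional to $\sum_{j=k}^{2k}\sin\left(\frac{\pi(j-k+1)}{k+2}\right)P_j$. Then
\[\xi\geq\left(\int x_1p^2d\mu\right)^2\geq\left(1-\frac{n^2}{4k^2}\right)\cos^2\frac{\pi}{k+2}\geq\frac38,\]
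and so $1/\xi-1\lesssim n^2/k^2$. In both cases \eqref{Eq:xi} gives the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:level}]
Let $k_0$ be the claimed order, so that $k_0\geq n$. In both cases the estimate for $\alpha(\FF_k)-1$ is $\asymp\varepsilon(k_0/k)^2$ when $k\geq n$. This shows that a constant multiple of $k_0$ suffices, and that $k\gtrsim k_0$ is necessary when $k\geq n$. When $d\leq k\leq n$, the inequality $\alpha(\FF_k)\leq1+\varepsilon$ forces $k\gtrsim n^{2d}\varepsilon^{-2}$ on $S_+$ and $k\gtrsim n^d\varepsilon^{-1}$ on $S$. Each of these is at least the corresponding $k_0$.
\end{proof}

\subsection{Arbitrary function spaces}\label{Sec:Spaces}

The exponent $2/(n-1)$ is familiar from the approximation of smooth convex bodies by polytopes~\cite{Gr}. Our lower bound combines the usual packing of caps with a trace estimate. For the upper bound we use test functions concentrated near the points of a grid. Outer approximations of the copositive cone by grids in the simplex are due to Bomze and de Klerk~\cite{BdK} and Y{\i}ld{\i}r{\i}m~\cite{Y}, and Nesterov~\cite{Ne} analyzed such grids by random rounding. We use a grid adapted to the Euclidean norm.

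\begin{proof}[Proof of Theorem~\ref{Thm:Spaces}]
\emph{Polynomial spaces.} On both $S$ and $S_+$ we have
\[\dim\FF_k=\binom{n-1+2k}{n-1}+\binom{n-2+2k}{n-1}.\]
So $(\dim\FF_k)^{1/(n-1)}\asymp k/n$ for $k\geq n$. The assertions about $\FF_k$ now follow from Theorems~\ref{Thm:Cop} and~\ref{Thm:Sphere}.

\emph{Lower bounds.} Let $0<\delta\leq1/2$. The unit ball of $\RR^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence a maximal $2\delta$-separated subset of the cube $[0,n^{-1/2}]^{n-1}$ has $L\geq(c/\delta)^{n-1}$ points, where $c\in(0,1]$ is absolute. Append a last coordinate to lift these points to $v_1,\dots,v_L\in S_+$. The sets
\[U_i:=\{x\in X:\ |x-v_i|<\delta\text{ or }|x+v_i|<\delta\}\]
are pairwise disjoint. Choose $\delta:=2^{-d}cN^{-1/(n-1)}$. Then
\[\theta:=N/L\leq2^{-d(n-1)}\leq\tfrac12n^{1-d}.\]

Let $H$ be the sum of the squares of an orthonormal basis of $\FF\subseteq L^2(\mu)$. Since $\int H\,d\mu\leq N$, some $U=U_i$ satisfies $\int_UH\,d\mu\leq\theta$. By Cauchy--Schwarz, $p^2\leq H\int p^2d\mu$ for $p\in\FF$, and so
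\begin{equation}\label{Eq:cap}
\int_Up^2d\mu\leq\theta\int p^2d\mu\qquad(p\in\FF).
\end{equation}
Let $v:=v_i$ and $\eta:=\delta^2/2$, and define
\[f(x):=\langle v,x\rangle^{2d-2}\left((1-\eta)|x|^2-\langle v,x\rangle^2\right)+\eta\theta|x|^{2d}.\]
On $X\setminus U$ we have $|\langle v,x\rangle|\leq1-\eta$, so $f\geq\eta\theta$ there. On $U$ we have $f\geq\eta\theta-\eta$. By \eqref{Eq:cap}, $f\in C^*(\FF)$. Also $f(v)=-\eta(1-\theta)\leq-\eta/2$, and $X\setminus U$ is nonempty because $L\geq2$. If $X=S$, or if $d=1$, then
\[\int f\,d\mu\leq\int\langle v,x\rangle^{2d-2}d\mu+\theta\lesssim n^{1-d}.\]
Lemma~\ref{Lem:test} gives $\alpha(\FF)-1\gtrsim n^{d-1}\delta^2$, which proves both lower bounds.

\emph{An optimal space for copositive matrices.} Let $d=1$, $X=S_+$, $0<\delta\leq1/4$ and $\tau:=\delta/\sqrt n$. Let $\Gamma\subseteq S_+$ consist of the normalizations of the vectors $e_1,\dots,e_n,\one$ and of all $y\in\tau\mathbb Z^n_{\geq0}$ with $1-\delta\leq|y|\leq1+\delta$. The cubes $y+[0,\tau)^n$ are disjoint and lie in the shell $1-\delta\leq|x|\leq1+2\delta$. This shell has volume at most $3\delta n2^{n-1}(2\pi e/n)^{n/2}$. Dividing by $\tau^n$ shows that $|\Gamma|\leq(A_3/\delta)^{n-1}$ for an absolute constant $A_3$.

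Given $v\in S_+$, round its coordinates independently and without bias to adjacent multiples of $\tau$. The resulting vector $Y$ satisfies $|Y-v|\leq\delta$, so $Y/|Y|\in\Gamma$. Also $\EE YY^T-vv^T$ is diagonal with entries in $[0,\tau^2]$. The barycenter of the matrices $xx^T$ is
\[\overline x:=\int xx^Td\mu=\frac1n\left((1-\kappa^2)I+\kappa^2\one\one^T\right).\]
With $\lambda:=\delta^2/(1-\kappa^2)\leq3\delta^2$ it follows that
\begin{equation}\label{Eq:round}
vv^T+\lambda\overline x=vv^T+\tau^2I+\frac{\kappa^2\tau^2}{1-\kappa^2}\one\one^T=\sum_{u\in\Gamma}c_u\,uu^T
\end{equation}
for some $c_u\geq0$. Taking traces gives $\sum_uc_u=1+\lambda\leq2$.

For each $u\in\Gamma$ choose a nonzero continuous function supported within distance $\epsilon$ of $u$, and let $\FF$ be the span of these functions. Let $f(x)=x^TMx$ belong to $B^\vee(\FF)$, and let $s:=\max(0,-\min_{S_+}f)$. Then $\int|f|\,d\mu\leq1+2s$. By equivalence of norms, the operator norm of $M$ is at most $A_n(1+s)$ for some $A_n$ depending only on $n$. The form $f$ is nonnegative somewhere on the support of each chosen function, so $f(u)\geq-2\epsilon A_n(1+s)$ for $u\in\Gamma$. Pairing \eqref{Eq:round} with $M$ and minimizing over $v$ gives
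\[s\leq3\delta^2+4\epsilon A_n(1+s).\]
If $\epsilon$ is small enough in terms of $n$ and $\delta$, this implies $s\leq4\delta^2$. Thus $\alpha_+(\FF)\leq1+4\delta^2$ and $\dim\FF\leq(A_3/\delta)^{n-1}$. For $N\geq(4A_3)^{n-1}$, the choice $\delta:=A_3N^{-1/(n-1)}$ completes the proof.
\end{proof}

\begin{remark}
The proofs locate the loss of $\sqrt n$ at the vertices of $S_+$. By Lemma~\ref{Lem:two}, for $k\geq n$ a polynomial density must keep the $n-1$ coordinates which vanish at $e_1$ at an average height $\gtrsim n^{3/2}/k^2$. All of these errors have the same sign, and the form \eqref{Eq:witness} adds them up. The rounding in \eqref{Eq:round} has no such bias, and only its variance contributes.
\end{remark}

\end{document}
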